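# ZoomQ without Clipping: A Short Regret Analysis of Adaptive Action Discretization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular ZoomQ is an optimistic Q-learner that refines a partition of a continuous action space at each of $S$ states. Iyadomi et al. state a regret bound for it with leading term $\tilde{\mathcal O}(H(SH^2)^{1/(z+2)}K^{(z+1)/(z+2)})$, where $z$ is the zooming dimension of a $d$-dimensional action space. We give a short proof whose only external tool is the Azuma–Hoeffding inequality. One telescoping sum bounds the total suboptimality gap by a constant times the total bonus. Boxes far from optimal account for at most half of the total gap in this bound, so they cancel. No clipped decomposition or partition-size estimate is needed, and the second term of the stated bound disappears. We recover the stated bound whenever $z<d$. When $z=d$ we obtain it with $SH^3$ in place of $SH^2$. A correction is unavoidable there: for $z=d=1$, the printed power of $H$ fails for every choice of the split constant.

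## 1 Introduction

Adaptive discretization spends resolution on the actions that look best, and its regret should depend only on how many actions are nearly optimal. In bandits this holds because a poor region is abandoned before it is refined. In reinforcement learning, overestimation at later stages can keep a poor region attractive. Existing analyses deal with this by *clipping* each error term against the local gap before propagating it through the horizon.

Iyadomi et al. take this route for the tabular version of ZoomQ. Their Theorem 4 states that, with probability at least $1-\delta$,

$$\mathrm{Reg}(K)\le\tilde{\mathcal O}\Big(H(SH^2)^{\frac1{z+2}}K^{\frac{z+1}{z+2}}+H^2S^{\frac2{d+2}}(KH)^{\frac d{d+2}}\Big).\tag{1}$$

Their argument imports a clipped recursion and an amortizing lemma from (Cao and Krishnamurthy, 2020), and it uses a separate bound on the partition size to control first visits.

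We avoid clipping by keeping both parts of an identity. The error of the selected estimate equals the overestimate of the state's value *plus* the gap of the action played. The overestimates telescope across stages. What remains is an inequality between gaps and visit counts, and the rest of the proof is counting.

**Contributions.**

- **Proof.** We give a self-contained regret analysis with explicit dependence on the tuning parameters (Theorem 4).
- **Rate.** For $z<d$ we obtain (1) without its second term. For $z=d$ we obtain its first term times $H^{1/(d+2)}$ (Corollary 5).
- **Horizon dependence.** We show that (1) cannot hold as printed when $z=d=1$, and that our bound is tight there for our tuning (Proposition 6). The upper bound does not use this result.

**Related Work.** *Zooming.* The zooming dimension comes from Lipschitz bandits (Kleinberg et al., 2019), where counting cells through their parents is standard (Bubeck et al., 2011; Slivkins, 2014). The closest analysis to ours is (Cao and Krishnamurthy, 2020). From it we take the upper bound on a box's lifetime, the absorption of discretization bias into the bonus, and the idea of amortizing redirected plays. That analysis and (Sinclair et al., 2023) both use the clipping of (Simchowitz and Jamieson, 2019). Passing from packing numbers to volumes is also standard; see, for example, (Potfer and Perchet, 2026). Kar and Singh (2024) observe that the episodic zooming dimension approaches the ambient dimension as $H$ grows, a fact we use in quantitative form.

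*Gap-dependent regret.* The learning-rate identities and the optimism argument are due to (Jin et al., 2018). Cancelling part of an upper bound against the regret itself is the self-bounding technique (Wei and Luo, 2018; Zimmert and Seldin, 2021), used for MDPs in (Jin and Luo, 2020). Dann et al. (2021) remove a factor $H$ from the clipping threshold for model-based algorithms, and our cancellation has the same effect. For finite action sets, Zhang et al. (2026) bound the gaps of Q-learning by square roots of visit counts, using recursively defined weights and an induction over stages. Our Lemma 8 is a bound of this type, obtained for all stages at once.

## 2 Preliminaries

**Markov Decision Processes (MDPs).** There are $S$ states, the action space is $\mathcal A=[0,1]^d$, rewards lie in $[0,1]$, and each of the $K$ episodes has $H$ stages. The optimal value functions are $Q_h^\star$ and $V_h^\star$, with $V^\star_{H+1}=0$. For arbitrary initial states $s_1^k$, define

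$$\mathrm{Reg}(K)=\sum_{k=1}^K\Big(V_1^\star(s_1^k)-\sum_{h=1}^Hr_h^k\Big),\qquad \mathrm{gap}_h(s,a)=V_h^\star(s)-Q_h^\star(s,a).$$

We write $d,z,L$ for the $d_A,z_A,L_A$ of Iyadomi et al.

**Assumption 1 (Lipschitz in the action)** *For all $h,s,a,a'$, we have $|Q_h^\star(s,a)-Q_h^\star(s,a')|\le L\|a-a'\|_\infty$.*

In particular, every gap is at most $L$.

**Dyadic boxes.** Starting from the root $\mathcal A$, bisect along the coordinate axes in cyclic order. This produces a binary tree of boxes, and the boxes of any one depth partition $\mathcal A$. The *scale* $|C|$ of a box is its longest side. Each scale $\ell\in\{1,\frac12,\frac14,\dots\}$ occurs at $d$ depths, and a box of scale $\ell$ has volume at least $(\ell/2)^d$. A child of $C$ has scale $|C|$ or $|C|/2$.

**Zooming dimension.** The near-optimal actions at scale $\ell$ are

$$\mathcal A^\star_{h,\ell}(s)=\big\{a:\mathrm{gap}_h(s,a)\le\big(4(H+1)\max(1,L)+2L\big)\ell\big\}.$$

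**Definition 2 (Action zooming dimension)** *Given a constant $c$, let $z\ge0$ be the least exponent such that, for all $h$, $s$ and $\ell\in(0,1]$, every subset of $\mathcal A^\star_{h,\ell}(s)$ that is $\ell$-separated in the sup norm has at most $c\,\ell^{-z}$ points.*

As in Iyadomi et al., $z\le d$, which is automatic for $c\ge2^d$. Taking $\ell=1$ shows that $c\ge1$.

## 3 The Tabular ZoomQ Algorithm

The learner keeps one tree for each stage and state, and we regard boxes of different trees as distinct. Iyadomi et al. omit the stage from their notation for trees and counters. We restore it, following their equation (9), which counts the updates made at a fixed stage, and (Cao and Krishnamurthy, 2020).

### 3.1 Values and action selection

Each box $C$ is created with update count $n(C)=0$ and estimate $Q(C)=H$. Initially only the roots are *active*. Let $V_h(s)$ be the largest estimate among the active boxes of tree $(h,s)$, and let $V_{H+1}=0$.

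At stage $h$ and state $s$, the learner *selects* an active box $C$ attaining $V_h(s)$. It sets $\hat C=C$, unless the selection is redirected as described below. It plays any action in $\hat C$, for instance the center, and observes a reward $r$ and a next state $s'$. It then increments $n(\hat C)$ to $t$ and *updates*

$$Q(\hat C)\leftarrow(1-\alpha_t)Q(\hat C)+\alpha_t\big(r+V_{h+1}(s')+b_t\big),\qquad\alpha_t=\frac{H+1}{H+t},\quad b_t=\frac B{\sqrt t}.\tag{2}$$

### 3.2 When to split and when to promote

For a split constant $c_1\ge1$, put $N_{\rm split}(C)=c_1|C|^{-2}$ and $N_{\min}(C)=N_{\rm split}(C)/4$.

An active box $C$ splits as soon as $n(C)\ge N_{\rm split}(C)$. Its two children are created but are not yet active. From then on, every $(H+1)$st selection of $C$ is *redirected*, meaning that $\hat C$ is a least-updated child of $C$. Once both children reach their threshold $N_{\min}$, they become active and $C$ is *retired*.

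The active boxes of a tree therefore always partition $\mathcal A$, and the action played always lies in the selected box.

## 4 Theoretical guarantee

Put $\iota=\log(4SHK^2/\delta)$ and $N=Hc_1$. The symbol $\lesssim$ hides a factor depending only on $d$. The symbol $\tilde{\mathcal O}$ hides logarithms and factors depending on $c,d,z,L$.

Iyadomi et al. leave $c_1$ and the leading constant of the bonus to be chosen in the analysis. We choose them as follows.

**Assumption 3 (Tuning)** *The parameters satisfy $c_1\ge H^2$ and $B\ge\max\{2\sqrt{H^3\iota},\,7L\sqrt N\}$.*

The first condition ensures that redirections occur only at counts of at least $H^2$, the threshold also assumed in their Lemma 13. Remark 10 treats smaller $c_1$.

**Theorem 4 (Regret of tabular ZoomQ)** *Suppose Assumptions 1 and 3 hold, and put $\Lambda=B/\sqrt N$ and $\gamma=c\,(\Lambda/H)^{d-z}$. With probability at least $1-\delta$,*

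$$\mathrm{Reg}(K)\lesssim\Lambda H(\gamma SN)^{\frac1{z+2}}K^{\frac{z+1}{z+2}}+\sqrt{H^3K\iota}.$$

**Corollary 5 (The stated rate)** *Take $c_1=H^2$ and $B=7\max(1,L)\sqrt{H^3\iota}$, so that the bonus has the order prescribed by Iyadomi et al. Under Assumption 1, with probability at least $1-\delta$,*

$$\mathrm{Reg}(K)\le\tilde{\mathcal O}\Big(H\big(SH^{3-(d-z)}\big)^{\frac1{z+2}}K^{\frac{z+1}{z+2}}\Big).\tag{3}$$

*If $z<d$, then (1) holds with its second term deleted.*

For $z=d$, the bound (3) has $SH^3$ where (1) has $SH^2$. No split constant restores the printed exponent.

**Proposition 6 (The power of $H$ when $z=d$)** *Fix $\delta$, let $S=d=1$, $c=2$ and $K=H^9$, and let the learner play centers. For all large $H$, every $c_1\ge1$ and every $B\in[2\sqrt{H^3\iota},H^2]$, there is a deterministic MDP with $L=z=1$ on which:*

*(a) if $c_1\ge4B^2$, then $\mathrm{Reg}(K)\ge K/16$;*

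*(b) if $c_1<4B^2$, then $\mathrm{Reg}(K)\gtrsim HBN^{-1/6}K^{2/3}$.*

In both cases $\mathrm{Reg}(K)\gtrsim H^{11/6}K^{2/3}$, whereas (1) would give $\tilde{\mathcal O}(H^{5/3}K^{2/3})$. For $c_1=H^2$, part (b) gives $H^2K^{2/3}$, which matches (3).

**Proof sketch.** Appendix A gives the complete proof of the upper bound. Let $G$ be the sum of the gaps of all actions played, and let $m_C$ be the number of selections of $C$. Regret is $G$ plus a martingale. Telescoping the value overestimates gives $G\lesssim B\sum_C\sqrt{m_C}$.

Every selected box is a root or a child of a retired box, and a retired box $C$ has $m_C\asymp N|C|^{-2}$. Charging children to parents therefore costs $\mathcal O(\Lambda|C|)$ per selection of a retired box $C$. If all gaps in $C$ exceed twice this cost, the charge is absorbed into $G/2$. Otherwise $C$ is near-optimal, and Definition 2 limits the number of such boxes.

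**Comparisons.** The proof of Iyadomi et al. uses a clipped recursion, an imported amortizing lemma, and two optimizations over scales, one for regret and one for partition size. Ours uses an unclipped recursion and one optimization, and it handles redirections by a direct comparison of adjacent weights. There is no first-visit term, because only roots are ever selected with count zero.

The discrepancy in $H$ arises in Step 3 of their Appendix C.7. That step requires the statistical error at count $N_{\min}(C)$ to be at most $L|C|$, which forces $c_1\ge4B^2/L^2\gtrsim H^3/L^2$. It then treats $c_1$ as a constant. With $c_1$ restored, their calculation gives $SH^4$ in place of $SH^2$, which is weaker than (3) for every $z$. Proposition 6(a) also explains why we do not adopt that tuning: it can produce linear regret.

## 5 Conclusion

The zooming rate of tabular ZoomQ follows from a bound on the total gap by the total bonus, together with a count of retired boxes. The learner may refine poor regions, but the plays needed to do so contribute enough to the total gap to cancel their cost.

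**Limitations.** The result concerns the finite-state learner and says nothing about the deep implementation. For $d-1<z<d$, the constant with which we recover (1) deteriorates as $z$ approaches $d$. The constant in (3) does not.

## References

S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári. X-armed bandits. *Journal of Machine Learning Research*, 12, 2011.

T. Cao and A. Krishnamurthy. Provably adaptive reinforcement learning in metric spaces. In *NeurIPS*, 2020. Corrected version, arXiv:2006.10875.

C. Dann, T. V. Marinov, M. Mohri, and J. Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. In *NeurIPS*, 2021.

T. Iyadomi, L. Xu, K. Nguyen, R. Parada, W. Chang, and S. Yogamani. ZoomQ: Adaptive action discretization for continuous-action RL. Manuscript.

C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? In *NeurIPS*, 2018.

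T. Jin and H. Luo. Simultaneously learning stochastic and adversarial episodic MDPs with known transition. In *NeurIPS*, 2020.

A. Kar and R. Singh. Policy zooming: Adaptive discretization-based infinite-horizon average-reward reinforcement learning. arXiv:2405.18793, 2024.

R. Kleinberg, A. Slivkins, and E. Upfal. Bandits and experts in metric spaces. *Journal of the ACM*, 66(4), 2019.

M. Potfer and V. Perchet. Instance-dependent stochastic Lipschitz bandit. arXiv:2605.29748, 2026.

M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *NeurIPS*, 2019.

S. R. Sinclair, S. Banerjee, and C. L. Yu. Adaptive discretization in online reinforcement learning. *Operations Research*, 71(5), 2023.

A. Slivkins. Contextual bandits with similarity information. *Journal of Machine Learning Research*, 15, 2014.

C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

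H. Zhang, Z. Zheng, and L. Xue. Q-learning with fine-grained gap-dependent regret. In *ICLR*, 2026. arXiv:2510.06647.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 22, 2021.

## A Proofs of Theorem 4 and Corollary 5

### A.1 Setup and notation

A superscript $k$ on $Q$ or $V$ denotes its value at the start of episode $k$. The stage-$(h+1)$ tables have not yet changed at step $h$, so (2) uses $V_{h+1}^k$. Define

$$\phi_h^k=(V_h^k-V_h^\star)(s_h^k),\qquad g_h^k=\mathrm{gap}_h(s_h^k,a_h^k),\qquad\xi_h^k=r_h^k+V^\star_{h+1}(s_{h+1}^k)-Q_h^\star(s_h^k,a_h^k).$$

Put $\Phi_h=\sum_k\phi_h^k$ and $G=\sum_{h,k}g_h^k$. Let $m_C$ count all selections of $C$, including redirected ones, so that $\sum_Cm_C=KH$. Summing $g_h^k-\xi_h^k=V_h^\star(s_h^k)-V_{h+1}^\star(s_{h+1}^k)-r_h^k$ gives

$$\mathrm{Reg}(K)=G-\sum_{h,k}\xi_h^k.\tag{4}$$

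**The weights.** After $t\ge1$ updates, the $i$th target has weight $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. These weights sum to one because $\alpha_1=1$. As in (Jin et al., 2018, Lemma 4.1),

$$\alpha_t^i\le\frac{2H}t,\qquad b_t\le\sum_{i=1}^t\alpha_t^ib_i\le2b_t,\qquad\sum_{t\ge i}\alpha_t^i\le1+\frac1H.\tag{5}$$

For the first, $\alpha_t^{i+1}/\alpha_t^i=(H+i)/i\ge1$, so $\alpha_t^i\le\alpha_t$. In the second, the lower bound holds because $b_i$ decreases. The upper bound follows by induction from

$$\alpha_tb_t+2(1-\alpha_t)b_{t-1}=\frac{H+1+2\sqrt{t(t-1)}}{H+t}\,b_t\le2b_t\qquad(t\ge2).$$

For the third, $H\alpha_t^i=(t-1)\alpha_{t-1}^i-t\alpha_t^i$ telescopes over $t>i$, so the sum is at most $\alpha_i(1+i/H)=1+1/H$.

**The good event.** The Azuma–Hoeffding inequality states that martingale differences $X_i$, conditionally confined to intervals of fixed lengths $w_i$, satisfy $\mathbb P(|\sum X_i|\ge x)\le2\exp(-2x^2/\sum w_i^2)$. Given the history through the choice of $a_h^k$, the variable $\xi_h^k$ has mean zero and lies in an interval of length $H$.

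Fix $h$, $k$ and $t\le K$. Consider the box updated at step $h$ of episode $k$, and let $k=k_1<k_2<\cdots$ be its update episodes from then on. Whether a step updates this box is known before the transition. Hence the terms $\alpha_t^i\xi_h^{k_i}$, with missing terms set to zero, are martingale differences. By (5) they have $\sum_iw_i^2\le2H^3/t$.

A union bound over the $HK^2$ triples, and one more application to the sum of all $\xi_h^k$, gives an event of probability at least $1-2HK^2e^{-\iota}-2e^{-2\iota}\ge1-\delta$ on which

$$\Big|\sum_{i=1}^t\alpha_t^i\xi_h^{k_i}\Big|\le\sqrt{\frac{H^3\iota}t}\le\frac{b_t}2,\qquad\Big|\sum_{h,k}\xi_h^k\Big|\le\sqrt{H^3K\iota}.\tag{6}$$

In particular, the first bound holds for the first $t$ updates of every box. The rest of the proof takes place on this event and is deterministic.

### A.2 The lifetime of a box

**Lemma 7 (Lifetime)** *Every box $C$ is selected at most $10N|C|^{-2}$ times and updated at most $10N|C|^{-2}$ times. If $C$ is retired, then $m_C\ge N|C|^{-2}/4$.*

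**Proof:** Let $u=\lceil N_{\rm split}(C)\rceil$, and let $v=\lceil N_{\min}(C')\rceil$ for a child $C'$. Then $N_{\rm split}(C)/4\le v\le u\le2N_{\rm split}(C)$.

Redirections go to a least-updated child, so $C$ retires at its $2v$th redirection and both children become active with count exactly $v$. By the same fact one level up, $C$ becomes active with count at most $u$. It therefore has at most $u$ updates and $u$ selections up to its split. Afterwards it is selected at most $2v(H+1)$ times, and at least $(2v-1)(H+1)\ge vH$ times if it retires. Finally, $u+2v(H+1)\le5Hu\le10N|C|^{-2}$. □

### A.3 The total gap

**Lemma 8 (Gaps are bounded by bonuses)** *Every $\phi_h^k$ is nonnegative, and*

$$\Phi_1+G\le15e^4B\sum_C\sqrt{m_C}.\tag{7}$$

**Proof:** *One estimate.* Let $C$ be a box of tree $(h,s)$, updated in episodes $k_1,\dots,k_t$ before episode $k$. Set $b_0=B$. We claim that for every $a\in C$,

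$$0\le Q^k(C)-Q_h^\star(s,a)-\sum_{i=1}^t\alpha_t^i\phi_{h+1}^{k_i}\le3b_t.\tag{8}$$

For $t=0$ this holds because $Q^k(C)=H\le B$. For $t\ge1$, unrolling (2) shows that the middle expression equals

$$\sum_i\alpha_t^ib_i+\sum_i\alpha_t^i\xi_h^{k_i}+\sum_i\alpha_t^i\big(Q_h^\star(s,a_h^{k_i})-Q_h^\star(s,a)\big).$$

The first sum lies in $[b_t,2b_t]$ by (5). The second has absolute value at most $b_t/2$ by (6). The third has absolute value at most $L|C|\le L\sqrt{10N/t}\le b_t/2$, by Lemma 7 and Assumption 3. This proves (8).

Apply the lower bound in (8) to the active box containing an optimal action. Downward induction from $\phi_{H+1}^k=0$ gives $\phi_h^k\ge0$. Now apply the upper bound to the selected box and the action played. Since that box has estimate $V_h^k(s_h^k)$,

$$\phi_h^k+g_h^k\le\sum_{i=1}^t\alpha_t^i\phi_{h+1}^{k_i}+3b_t.\tag{9}$$

*Summing over episodes.* The ordinary selections of a box $C$ occur at distinct counts $t\ge0$. Its redirected selections occur at counts $\tau\ge c_1\ge H^2$, spaced $H$ apart. The terms $b_t$ over all selections of $C$ therefore total at most $B+2\sum_{t=1}^{m_C}b_t\le5B\sqrt{m_C}$ when $m_C\ge1$.

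Each episode $k'$ updates exactly one stage-$h$ box, say as its $i$th update. When (9) is summed over $k$, the coefficient of $\phi_{h+1}^{k'}$ is the sum of $\alpha_t^i$ over the selections of that box at counts $t\ge i$. Ordinary selections contribute at most $1+1/H$ by (5). For a redirection at count $\tau\ge i$, we have $\alpha_j\le1/H$ for all $j\ge\tau$. Since $(1-1/H)^{H-1}\ge1/3$,

$$\alpha_\tau^i\le\frac3H\sum_{t=\tau}^{\tau+H-1}\alpha_t^i.$$

These windows are disjoint, so the whole coefficient is at most $(1+1/H)(1+3/H)\le e^{4/H}$. As $\phi_{h+1}^{k'}\ge0$, we obtain

$$\Phi_h+\sum_kg_h^k\le e^{4/H}\Phi_{h+1}+15B\sum_{C\text{ at stage }h}\sqrt{m_C}.$$

*Summing over stages.* Multiply by $e^{4(h-1)/H}\in[1,e^4]$ and add over $h$. The terms $\Phi_2,\dots,\Phi_H$ cancel and $\Phi_{H+1}=0$, which gives (7). □

### A.4 The volume of the near-optimal set

**Lemma 9 (Volume)** *For all $h$, $s$ and $x>0$,*

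$$\mathrm{vol}\{a:\mathrm{gap}_h(s,a)\le x\}\le2^dc\,(x/H)^{d-z}.$$

*In particular, $c\,(x/H)^{d-z}\ge2^{-d}$ whenever $x\ge L$.*

**Proof:** Put $\ell=x/H$. If $\ell>1$, the right side exceeds one. Otherwise the set lies in $\mathcal A^\star_{h,\ell}(s)$. A maximal $\ell$-separated subset of it has at most $c\,\ell^{-z}$ points, and the cubes of side $2\ell$ centered at those points cover it. For $x\ge L$ the set is all of $\mathcal A$, which gives the last claim. □

### A.5 Proof of Theorem 4

Assumption 3 gives $L\le\Lambda$, so $\gamma\ge2^{-d}$ by Lemma 9. Put $\rho=(\gamma SN/K)^{1/(z+2)}$. By (4) and (6), it suffices to prove $G\lesssim\Lambda HK\rho$. Since $G\le LHK$, we may assume $\rho\le1$.

**Step 1: charging children to parents.** Let $\mathcal R$ be the set of retired boxes. A selected box is one of the $SH$ roots or one of the two children of a box in $\mathcal R$. Lemmas 7 and 8, with $B\sqrt N=\Lambda N$, give an absolute constant $\kappa\ge1$ such that

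$$G\le\kappa\Lambda NSH+\sum_{C\in\mathcal R}\frac{\kappa\Lambda N}{|C|}.\tag{10}$$

By the lower bound in Lemma 7, the term of $C$ is at most $4\kappa\Lambda|C|\,m_C$.

**Step 2: three kinds of retired box.** In what follows, gaps are evaluated at the stage and state of the box's tree.

- *Boxes with $|C|\le\rho$.* Their terms total at most $4\kappa\Lambda\rho\sum_Cm_C=4\kappa\Lambda HK\rho$.

- *Boxes on which every gap is at least $8\kappa\Lambda|C|$.* Each selection of such a box contributes at least $8\kappa\Lambda|C|$ to $G$. Their terms therefore total at most $G/2$.

- *All other boxes.* Such a box has scale $\ell>\rho$, and by Assumption 1 every gap on it is at most $(8\kappa\Lambda+L)\ell\le9\kappa\Lambda\ell$. Boxes of scale $\ell$ occupy $d$ depths, are disjoint within a depth, and have volume at least $(\ell/2)^d$. By Lemma 9, each tree contains at most
$$d\,(2/\ell)^d\cdot2^dc\,(9\kappa\Lambda\ell/H)^{d-z}\lesssim\gamma\ell^{-z}$$
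of them. Summing over the $SH$ trees and the dyadic scales $\ell>\rho$, their terms total $\lesssim\Lambda NSH\gamma\rho^{-z-1}$.

**Step 3: collecting.** Since $\gamma\ge2^{-d}$ and $\rho\le1$, the last bound also covers the root term of (10). Moving $G/2$ to the left gives

$$G\lesssim\Lambda H\big(K\rho+\gamma SN\rho^{-z-1}\big)=2\Lambda HK\rho.\qquad\square$$

### A.6 Proof of Corollary 5

Here $N=H^3$, Assumption 3 holds, and $\Lambda=7\max(1,L)\sqrt\iota=\tilde{\mathcal O}(1)$. The main term $\Lambda HK\rho$ of Theorem 4 is then the right side of (3). If $\rho>1$, this term exceeds the trivial regret bound $HK$. If $\rho\le1$, then $\rho\ge(\gamma SN/K)^{1/2}\gtrsim(H^3/K)^{1/2}$, so it absorbs $\sqrt{H^3K\iota}$. This proves (3).

If $z\le d-1$, then $H^{3-(d-z)}\le H^2$, and (3) is at most the first term of (1). For any $z<d$, Lemma 9 with $x=L$ gives

$$H\le L\,(2^dc)^{1/(d-z)}.\tag{11}$$

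So for $d-1<z<d$, the remaining factor $H^{1-(d-z)}$ is bounded in terms of $c,d,z,L$, and the same conclusion holds. □

**Remark 10 (Smaller split constants)** The condition $c_1\ge H^2$ was used only to exclude redirections at counts below $H^2$. For any $c_1\ge1$, these occur only in boxes of scale greater than $1/H$. Each tree has fewer than $(2H)^d$ such boxes, and each box has at most $H$ such redirections.

By (2) and downward induction on $h$, every estimate is at most $H+H(1+B)\le3HB$. On the exceptional steps, use $\phi_h^k+g_h^k\le3HB$ in place of (9). This adds $\mathcal O(2^dSBH^{d+3})$ to (7) and to Theorem 4. For fixed $c_1$ and a bonus of the prescribed order with a large enough leading constant, the rate in $S$ and $K$ is unchanged, because $S\le S^{1/(z+2)}K^{(z+1)/(z+2)}$ for $K\ge S$ and the trivial bound $HK$ suffices for $K<S$. By (11), the bound (1) therefore holds for every fixed $c_1\ge1$ when $z<d$.

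## B Proof of Proposition 6

Both examples have one state and a deterministic reward $r(a)$, the same at every stage. Thus $\xi_h^k=0$ and $\mathrm{Reg}(K)=G$. Both rewards are $1$-Lipschitz and attain their maximum on an interval, so $z=1$.

**Part (a).** Let $r(a)=\min\{\frac14-a,\frac3{16}\}$ for $a\le\frac14$, and $r(a)=\min\{a-\frac14,\frac18\}$ otherwise. Consider stage $H$. Every active box inside $[\frac12,1]$ has estimate greater than $\frac18$. The box $C=[0,\frac12)$ has reward zero at its center, so after $t$ updates $Q(C)\le2b_t\le\sqrt{c_1/t}$. Hence $C$ is never selected at a count $t\ge64c_1$.

Retiring $C$ takes at least $8c_1$ redirections. The last would occur at a count of at least $H(8c_1-1)\ge70c_1$ when $H\ge10$. So $C$ never retires, and every stage-$H$ action lies in $\{\frac18,\frac14,\frac38\}\cup[\frac12,1]$. Each of these actions has gap at least $\frac1{16}$.

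**Part (b).** Let $\rho$ now be the largest power of $\frac12$ with $4K\rho^3<N$, and put $\varepsilon=\Lambda\rho/8$. Since $N\le4H^5$, we have $\rho^3\asymp N/K\to0$ and $\varepsilon\asymp BN^{-1/6}K^{-1/3}\to0$ as $H\to\infty$. Take

$$r(a)=\varepsilon\min\{a,1-\eta/2\},$$

where $\eta\in(0,1)$ is an absolute constant chosen below. This reward is $\varepsilon$-Lipschitz and $B\ge7\varepsilon\sqrt N$. Lemma 8 therefore applies, with the additive term $\mathcal O(BH^4)$ of Remark 10.

*The total bonus is large.* Retiring all $1/\rho$ intervals of length $\rho$ in one tree would take at least $N/(4\rho^3)>K$ selections. Each tree therefore always has an active interval of length at least $\rho$. By Lemma 7, that interval either has its initial estimate $H$ or has a count $t$ with $b_t\ge\Lambda\rho/\sqrt{10}\ge2\varepsilon$.

Downward induction gives $V_h^k\ge2\varepsilon(H-h+1)$ for all $k$. Since $V_1^\star\le\varepsilon H$, we have $\Phi_1\ge\varepsilon HK\asymp BH\sqrt{K/\rho}$. The last quantity is at least $BH^{11/2}$, so the additive term is negligible and (7) yields

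$$\sum_C\sqrt{m_C}\gtrsim H\sqrt{K/\rho},\tag{12}$$

with a constant independent of $\eta$.

*Little of it comes from good actions.* Fix $\theta\in(0,1]$, and put $J_\theta=[1-\theta,1]$ and $\rho'=\theta^{1/3}\rho$. By Lemma 7, one tree has at most $4K\rho'^2/N\le\theta^{2/3}/\rho$ retired intervals of length at most $\rho'$. At most $2\theta/\rho'+\mathcal O(\log(1/\rho'))$ longer dyadic intervals meet $J_\theta$. A selected interval meeting $J_\theta$ is the root or a child of a retired interval meeting $J_\theta$. For large $H$, each tree thus has at most $7\theta^{2/3}/\rho$ selected intervals meeting $J_\theta$.

Take $\theta=\eta$. By Cauchy–Schwarz, the intervals meeting $J_\eta$ contribute at most $\sqrt7\,\eta^{1/3}H\sqrt{K/\rho}$ to (12). Choose $\eta$ so that this is at most half of the lower bound in (12).

Taking $\theta=1$ shows that at most $7H/\rho$ intervals are selected in all. A second use of Cauchy–Schwarz then shows that the intervals disjoint from $J_\eta$ receive $\gtrsim HK$ selections. Each such selection has gap at least $\varepsilon\eta/2$. Hence

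$$\mathrm{Reg}(K)\gtrsim\varepsilon HK\asymp HBN^{-1/6}K^{2/3}.\qquad\square$$
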